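# Global Optimality of Spatio-temporal Barycenters: a Sharp Temperature Threshold for Soft Alignments

Claude

*Autonomous unpublished manuscript*

## Abstract

Time series of measures can be averaged by minimizing a Soft-DTW loss whose frame cost is debiased unbalanced optimal transport. Janati, Cuturi and Gramfort proved that stationary points are global minima when single frames are averaged. For whole series, no such guarantee was available. We prove one, valid as soon as the Soft-DTW temperature exceeds a constant multiple of an explicit measure of the roughness of the data. The loss then has exactly one stationary point, and alternating optimization converges to it linearly from every initialization. For $\alpha$-Hölder series of length $T$, the threshold has order $T^{1-\alpha}$, and we show that this order is optimal for every $\alpha\in[0,1]$. In particular, a temperature independent of the length suffices for Lipschitz series. The same results hold for Euclidean Soft-DTW barycenters, with constants independent of the dimension.

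## 1. Introduction

Averaging recordings that vary in space and time involves two coupled decisions: which frames to match, and how to average the matched frames. Janati, Cuturi and Gramfort (2022), hereafter JCG, make both by minimizing

$$
\mathcal L(y)=-\beta\sum_{n=1}^N w_n\log\sum_{A\in\mathcal A_{T_n,T}}\exp\Big(-\frac1\beta\sum_{(i,j)\in A}\Delta(x^n_i,y_j)\Big) \tag{1}
$$

over series $y=(y_1,\dots,y_T)$. The input $x^n$ has length $T_n$ and frames in $\mathbb R^p_+$. The positive weights $w_n$ sum to one, $\mathcal A_{T_n,T}$ is the set of alignments, and $\beta>0$ is the temperature. The cost $\Delta$ is the debiased unbalanced transport cost $\widetilde{\mathrm{UOT}}$.

The optimality theorem of JCG (their Section 4.2) says that any zero of the gradient of $\sum_n w_n\widetilde{\mathrm{UOT}}(x_n,\cdot)$ is a global minimum, although this function is not convex. This is the case $T=T_n=1$ of (1). For longer series, they point out that their alternating algorithm has no guarantee of reaching a global minimum. We extend their theorem to series and determine, up to a constant, the temperature that the extension requires.

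**Related work.** Cuturi and Blondel (2017) introduced Soft-DTW barycenters. They observed that the objective gradually becomes convex as $\beta\to\infty$ when the cost is convex, and they attributed their good empirical results to the smoothing of local minima. They gave no threshold. At $\beta=0$, computing a mean is NP-hard (Bulteau et al., 2020). The alternating method then reaches a point satisfying necessary optimality conditions (Schultz and Jain, 2018), and its number of iterations was studied by Brüning et al. (2024). Cho and Jang (2026) exhibit saddle points and non-global minima of Soft-DTW divergences to a single target. We know of no earlier quantitative guarantee of global optimality for (1), even with the Euclidean cost.

On the spatial side, the loss comes from Janati et al. (2020a), and balanced debiased barycenters from Janati et al. (2020b). Séjourné et al. (2019) proved convexity and a kernel lower bound for an unbalanced divergence with a different reference measure. We transfer their argument by a change of variables.

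**Challenges and contributions.** Let $r$ be the largest cost between two input frames. Let $r_k$ be the largest cost between two frames of the same input that are at most $k$ steps apart. Set

$$
\tau=\lceil\sqrt T\,\rceil,\qquad \beta_\star=r+T\sqrt{r\,r_1}+T\,r_\tau . \tag{2}
$$

- If $\beta\ge C\beta_\star$, the loss (1) has a unique stationary point, boundary points included. This point is the global minimizer, and the alternating algorithm converges to it linearly (Theorems 5 and 7). The constant $C$ depends on the spatial cost and on the ratios $T_n/T$, but not on $T$, $N$, the weights or the frames.
- A worst-case convexity argument needs $\beta$ of order $T$ (Proposition 8). To go below this, we show that stationary points inherit the temporal regularity of the data. We then prove a concentration inequality for their random alignments (Proposition 4).
- Call the data *$\alpha$-Hölder* if $r\le1$ and $r_k\le(k/T)^{2\alpha}$ for all $k\ge1$. On this class the critical temperature has order exactly $T^{1-\alpha}$ (Corollary 10).

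**Structure.** Section 2 studies random alignments. Section 3 proves the global result for any cost satisfying two inequalities, and Section 4 verifies them for $\widetilde{\mathrm{UOT}}$. Section 5 gives the matching examples.

**Notation.** Products and powers of vectors are entrywise. Unless stated otherwise, $T/\kappa\le T_n\le\kappa T$ for a fixed $\kappa\ge1$. The positive constants $c,C$ may change from line to line. In Section 2 they depend only on $\kappa$. In Section 3 they also depend on the constant $L$ defined there.

## 2. Soft-DTW and random Delannoy paths

### 2.1 Background

Fix an integer $I$ with $T/\kappa\le I\le\kappa T$. An alignment $A\in\mathcal A_{I,T}$ is the set of cells of a path from $(1,1)$ to $(I,T)$ with steps $\downarrow,\rightarrow,\searrow$. In column $j$ it occupies the rows $v_j,\dots,u_j$. Put $u_0=0$ and

$$
e_j=v_j-u_{j-1}\in\{0,1\},\qquad g_j=u_j-v_j\ge0,\qquad \ell_j=1+g_j,\qquad m_j=e_j+g_j .
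$$

Thus $\ell_j$ counts the cells in column $j$, and $m_j=u_j-u_{j-1}\le\ell_j$. Alignments correspond bijectively to sequences $(e_j,g_j)_{j\le T}$ with $e_1=1$ and $\sum_jm_j=I$. We write $\ell_{jj'}=\ell_j+\dots+\ell_{j'}$.

For a matrix $U$, let $\langle A,U\rangle=\sum_{(i,j)\in A}U_{ij}$, and let $\mu(A)\propto e^{-\langle A,U\rangle}$ be the Gibbs law. We use two conditions with a small parameter $\eta$:

$$
|U_{ij}|\le\eta,\qquad |U_{i+1,j}-U_{ij}|\le\frac\eta T; \tag{U1}
$$

$$
|U_{i,j+1}-U_{ij}|\le\frac\eta T,\qquad |U_{ij}-U_{i'j}-U_{ij'}+U_{i'j'}|\le\frac\eta T\Big(1+\frac{|i-i'|}{\sqrt T}\Big)\ \text{ if }|j-j'|\le\tau. \tag{U2}
$$

Throughout, $\eta\le\eta_0$, where $\eta_0\le1$ is a sufficiently small constant depending on $\kappa$. The energy $\langle A,U\rangle$ can still vary by order $\eta T$, so $\mu$ need not be close to uniform.

**Lemma 1.** *Under (U1), $\mu(\ell_j>k)\le Ce^{-ck}$ for all $j,k$. Moreover, for $j<j'$ and any function $f$ on the rows,*

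$$
\big|\mathbb E_\mu[(\ell_j-\ell_{j'})f(v_j)]\big|\le C\|f\|_\infty\Big(\max_i|U_{ij}-U_{ij'}|+\frac{j'-j}T\Big).
$$

*Proof.* Transfer one unit between $g_j$ and $g_{j'}$, where $j<j'$. This removes a cell from one of the two columns and adds a cell to the other, at most $\ell_{jj'}$ rows away. It shifts the intermediate cells by one row, and preserves $v_j$ and $\ell_{jj'}$. The energy therefore changes by at most

$$
\max_i|U_{ij}-U_{ij'}|+2\eta\,\ell_{jj'}/T\ \le\ (4+2\kappa)\eta . \tag{3}
$$

Condition on $e=(e_t)$, which fixes $G=\sum_tg_t\le I$, and let $k<G$. Consider all transfers out of column $j$ that take $g_j$ from $k+1$ to $k$. Weight each by the value of the receiving $g_t$ after the transfer. Counting by initial and by final alignment gives

$$
(G-k+T-2)\,\mu(g_j=k+1\mid e)\le e^{(4+2\kappa)\eta}\,(G-k)\,\mu(g_j=k\mid e).
$$

For $T\ge4$, successive probabilities thus have ratio at most $e^{(4+2\kappa)\eta_0}\frac{2\kappa}{2\kappa+1}<1$. For $T<4$ we have $\ell_j\le4\kappa$. This proves the tail bound.

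Let $A'$ be obtained from $A$ by swapping $g_j$ and $g_{j'}$, which takes $|g_j-g_{j'}|$ transfers. The expectation in the statement equals $\frac12\sum_A(g_j-g_{j'})f(v_j)(\mu(A)-\mu(A'))$, and

$$
|\mu(A)-\mu(A')|\le|\langle A,U\rangle-\langle A',U\rangle|\,(\mu(A)+\mu(A')).
$$

Its absolute value is therefore at most $\|f\|_\infty$ times the mean of the product of $(g_j-g_{j'})^2$ and the left side of (3). The tail bound and the Cauchy–Schwarz inequality finish the proof. ∎

### 2.2 Comparison with a random walk bridge

Let $\mathcal F$ be the compact convex set of pairs $(\phi,\psi)\in\mathbb R^T\times\mathbb R^T$ whose entries are bounded in absolute value by $\eta_1$, and whose consecutive differences are bounded by $\eta_1/T$. We choose $\eta_1$ small and $T_0$ large, depending only on $\kappa$, before choosing $\eta_0$. In this subsection $T\ge T_0$. For $(\phi,\psi)\in\mathcal F$, define

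$$
\nu(A)\propto\exp\Big(-\sum_j(\phi_j\ell_j+\psi_jm_j)\Big).
$$

Let $\mathbb P$ be the product law under which $e_1=1$, the other $e_j$ are Bernoulli with odds $ze^{-\psi_j}$, and $g_j$ is geometric with ratio $ze^{-\phi_j-\psi_j}$. For any admissible $z$, we have $\nu=\mathbb P(\,\cdot\mid u_T=I)$.

The mean $\mathbb E_{\mathbb P}u_T$ increases strictly with $z$. It is below $T/\kappa$ at $z=1/(10\kappa)$ and above $\kappa T$ at $z=1-1/(4\kappa)$. We choose the unique $z$ for which it equals $I$. This $z$ is continuous in $(\phi,\psi)$, and all Bernoulli and geometric parameters stay in $[c,1-c]$. Hence any centered linear combination $\zeta$ of $e_j,g_j$ with bounded coefficients satisfies

$$
\mathbb E_{\mathbb P}e^{t\zeta}\le e^{Ct^2}\qquad(|t|\le c). \tag{4}
$$

Bars denote means under $\mathbb P$, so $c\le\bar m_j\le\bar\ell_j\le C$. Put

$$
\xi_j=u_j-\bar u_j,\qquad \xi_*=\max_j|\xi_j|,\qquad \Xi=1+\frac1T\Big(\xi_*^2+\sum_j\ell_j^2\Big).
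$$

We call $\{j\le T/2\}$ and $\{j>T/2\}$ the two halves.

**Lemma 2.** *Uniformly over $\mathcal F$:*

1. *$\mathbb E_\nu f\le C\,\mathbb E_{\mathbb P}f$ if $f\ge0$ depends only on the variables $(e_j,g_j)$ of one half;*
2. *$\mathbb E_\nu\exp\big|\sum_j\theta_j(\ell_j-\bar\ell_j)\big|\le Ce^{C\|\theta\|_2^2}$ if $\|\theta\|_\infty\le c$;*
3. *$\mathbb E_\nu e^{c\Xi}\le C$.*

*Proof.* Part 1 is the classical comparison of a bridge with a free walk. For $j\ge2$, the Bernoulli summand bounds the modulus of the characteristic function of $m_j$ by $e^{-ct^2}$ on $[-\pi,\pi]$. By Fourier inversion, the sum of the $m_j$ over either half has atoms of size at most $C/\sqrt T$.

The variance $\mathsf s^2$ of $u_T$ is of order $T$, and the third moments of the $m_j$ are uniformly bounded. Rescale the inversion integral for $\mathbb P(u_T=\bar u_T)$ by $\mathsf s$. Its integrand converges to $e^{-t^2/2}$, uniformly over $\mathcal F$, and is dominated by $e^{-ct^2}$. So $\mathbb P(u_T=I)\ge c/\sqrt T$ for $T\ge T_0$. Dividing the two estimates gives part 1.

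Part 2 follows from part 1 and (4), after separating the halves by Cauchy–Schwarz.

On alignments, $\xi_j=\sum_{t\le j}(m_t-\bar m_t)=-\sum_{t>j}(m_t-\bar m_t)$ and $\xi_*\le\kappa T$. Use the first expression in the first half and the second in the other. Part 1, (4) and Doob's inequality give $\nu(\xi_*\ge t)\le Ce^{-ct^2/T}$. Also $\ell_j\le I$ on alignments, and $e^t\le1+te^t$ gives

$$
\mathbb E_{\mathbb P}\exp\big(c\,\ell_j\min(\ell_j,I)/T\big)\le1+C/T .
$$

Independence, part 1 and Hölder's inequality now give part 3. ∎

The next proposition shows that a suitable bridge accounts for the whole energy up to a remainder of order one. As in mean-field approximation (see Chatterjee and Dembo, 2016), we choose the reference law by a fixed point equation. Since $U$ has no controlled second derivative in the row variable, we linearize by summation by parts.

**Proposition 3.** *Under (U1) and (U2), some $(\phi,\psi)\in\mathcal F$ satisfies $\mathbb E_\nu[(\mu/\nu)^2]\le C$.*

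*Proof.* Extend $i\mapsto U_{ij}$ to a function $U_j$ on $\mathbb R$, linear between integers and constant outside $[1,I]$. Conditions (U1) and (U2) persist up to a constant factor. Fix any $(\phi,\psi)\in\mathcal F$. Write $X\simeq X'$ when $X-X'$ is a quantity independent of $A$ plus an error of absolute value at most $C\eta\Xi$.

*Step 1: a martingale term.* Set

$$
\phi'_j=U_j(\bar u_{j-1}),\qquad D_j=U_j(u_{j-1})-U_j(\bar u_{j-1}),\qquad \lambda_j=\bar\ell_j/\bar m_j\ \ (j\ge2),\qquad\lambda_1=\lambda_2 .
$$

Note that $D_1=0$. For $j\ge2$, $\lambda_j$ is a fixed smooth function of $(z,\phi_j,\psi_j)$, so $\lambda_j\le C$ and $|\lambda_{j+1}-\lambda_j|\le C/T$. By (U1),

$$
\langle A,U\rangle\simeq\sum_j\ell_jU_j(u_{j-1})=\sum_j\phi'_j\ell_j+\mathcal M+\sum_j\lambda_jm_jD_j,\qquad \mathcal M=\sum_{j\ge2}(\ell_j-\lambda_jm_j)D_j .
$$

*Step 2: summation by parts.* Cut the columns into consecutive blocks of length $\tau$, the last possibly shorter. Let $G_j=\lambda_{j^\circ}U_{j^\circ}$, where $j^\circ$ is the first index of the block containing $j$. If $|j-j'|\le\tau$, the function

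$$
\lambda_jU_j-\lambda_{j'}U_{j'}=\lambda_j(U_j-U_{j'})+(\lambda_j-\lambda_{j'})U_{j'}
$$

varies between two points at distance at most $\xi_*$ by at most

$$
\frac{C\eta}T\Big(1+\frac{\xi_*}{\sqrt T}\Big). \tag{5}
$$

Since $\sum_jm_j=I$, it follows that

$$
\sum_j\lambda_jm_jD_j\simeq\sum_jm_j\big(G_j(u_{j-1})-G_j(\bar u_{j-1})\big).
$$

Each $G_j$ is $C\eta/T$-Lipschitz, and $\xi_0=\xi_T=0$. Therefore

$$
\sum_jm_jG_j(u_{j-1})\simeq\sum_j\int_{u_{j-1}}^{u_j}G_j\simeq\sum_{j<T}\int_{\bar u_j}^{u_j}(G_j-G_{j+1})\simeq\sum_{j<T}\xi_j\,(G_j-G_{j+1})(\bar u_j).
$$

In the last step at most $\sqrt T$ terms are nonzero, and each has an error at most $\xi_*$ times (5). Substituting $\xi_j=\sum_{t\le j}m_t-\bar u_j$, we obtain

$$
\langle A,U\rangle\simeq\sum_j(\phi'_j\ell_j+\psi'_jm_j)+\mathcal M,\qquad \psi'_j=-G_j(\bar u_{j-1})+\sum_{t=j}^{T-1}(G_t-G_{t+1})(\bar u_t). \tag{6}
$$

*Step 3: choice of the bridge.* We have $|\phi'_j|\le\eta$ and $|\phi'_{j+1}-\phi'_j|\le C\eta/T$. Also $|\psi'_T|\le C\eta$ and

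$$
|\psi'_j-\psi'_{j+1}|=|G_j(\bar u_j)-G_j(\bar u_{j-1})|\le C\eta/T .
$$

For small $\eta_0$, the continuous map $(\phi,\psi)\mapsto(\phi',\psi')$ thus sends $\mathcal F$ into itself. Choose a fixed point by Brouwer's theorem. By (6), $\mu\propto e^{-R}\nu$ with $|R-\mathcal M|\le C\eta\Xi$.

*Step 4: the remainder.* Let $\mathcal M_1$ be the part of $\mathcal M$ in the first half. Under $\mathbb P$, the variables $\ell_j-\lambda_jm_j$, $j\ge2$, are independent and centered. The factor $D_j$ depends on earlier columns, and $|D_j|\le2\eta$. By (4) and Lemma 2(1), there is $C_1$ such that

$$
\mathbb E_\nu\exp\Big(\pm12\mathcal M_1-C_1\sum_{j\le T/2}D_j^2\Big)\le C .
$$

On alignments, $\sum_jD_j^2\le\eta^2\Xi$. Cauchy–Schwarz and Lemma 2(3) give $\mathbb E_\nu e^{\pm6\mathcal M_1}\le C$.

In the second half, replace $D_j$ by $U_j(u_j)-U_j(\bar u_j)$. This changes the sum by at most $C\eta\Xi$. Since $u_j=I-\sum_{t>j}m_t$, the new factor depends only on later columns. The same argument in reversed time bounds the resulting sum.

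Hölder's inequality gives $\mathbb E_\nu e^{\pm2R}\le C$. Finally,

$$
\mathbb E_\nu[(\mu/\nu)^2]=\frac{\mathbb E_\nu e^{-2R}}{(\mathbb E_\nu e^{-R})^2}\le\mathbb E_\nu e^{-2R}\,(\mathbb E_\nu e^{R})^2\le C.\qquad∎
$$

### 2.3 Sensitivity of Soft-DTW to the cost matrix

**Proposition 4.** *Assume (U1) and (U2). Let $\varrho\ge0$ and $0\le h_j\le\eta_0$, and let $\Psi$ satisfy*

$$
|\Psi_{ij}|\le h_j,\qquad|\Psi_{ij}-\Psi_{i'j}|\le h_j\,\varrho\,\big(1+|i-i'|/\sqrt T\big).
$$

*Then*

$$
\log\mathbb E_\mu\exp\big(\langle A,\Psi\rangle-\mathbb E_\mu\langle A,\Psi\rangle\big)\le C\sigma^2,\qquad \sigma^2=(1+T\varrho^2)\sum_jh_j^2 .
$$

*Proof.* We may assume $\sigma>0$. If $T<T_0$, then $|\langle A,\Psi\rangle|\le C\sigma$ and Hoeffding's lemma applies.

Otherwise take $\nu$ from Proposition 3. Choose a row $i_j$ within distance one of $\bar u_j$, and put $Y=\langle A,\Psi\rangle-\sum_j\bar\ell_j\Psi_{i_jj}$. Every cell $(i,j)\in A$ has $|i-i_j|\le\xi_*+C$. Hence $|\Psi_{ij}-\Psi_{i_jj}|\le h_j\min(2,C\varrho\sqrt\Xi)$. Using $\sum_jh_j\bar\ell_j\le C\sqrt T\|h\|_2$, we get

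$$
|Y|\le\Big|\sum_j\Psi_{i_jj}(\ell_j-\bar\ell_j)\Big|+2\Big|\sum_jh_j(\ell_j-\bar\ell_j)\Big|+C\sigma\sqrt\Xi .
$$

Bound $t\sigma\sqrt\Xi$ by a small multiple of $\Xi$ plus $Ct^2\sigma^2$. Proposition 3, Lemma 2 and Hölder's inequality then give a constant $c_1$ such that

$$
\mathbb E_\mu e^{t|Y|}\le Ce^{Ct^2\sigma^2}\qquad\text{for }0\le t\le c_1/\|h\|_\infty .
$$

We take $\eta_0\le c_1$. If $\sigma>c_1/2$, use $t=1$:

$$
\log\mathbb E_\mu e^Y-\mathbb E_\mu Y\le2\log\mathbb E_\mu e^{|Y|}\le C\sigma^2.
$$

If $\sigma\le c_1/2$, use $t=c_1/\sigma\ge2$, which is allowed because $\sigma\ge\|h\|_\infty$:

$$
\log\mathbb E_\mu e^Y-\mathbb E_\mu Y\le\mathbb E_\mu[Y^2e^{|Y|}]\le Ct^{-2}\,\mathbb E_\mu e^{t|Y|}\le C\sigma^2.\qquad∎
$$

## 3. Global convergence of alternating optimization

Let the frames lie in a metric space $(\mathcal X,d)$ whose closed balls are compact. Let $\Delta\ge0$ be symmetric and zero on the diagonal. We assume a variance inequality and a quadruple inequality, two standard conditions for Fréchet means (Sturm, 2003; Schötz, 2019).

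**(V)** Every finite sum $\mathcal J=\sum_kW_k\Delta(x_k,\cdot)$, with $W_k\ge0$ and $W=\sum_kW_k>0$, has a minimizer $\bar y$, and $\mathcal J(y)\ge\mathcal J(\bar y)+W\,d(y,\bar y)^2$ for all $y$.

**(Q)** For all frames, $|\Delta(x,y)-\Delta(x',y)-\Delta(x,y')+\Delta(x',y')|\le L\,d(x,x')\,d(y,y')$.

The squared Euclidean distance satisfies both with $L=2$, in every dimension. Applying (V) to one point and (Q) to repeated points gives

$$
d^2\le\Delta\le\tfrac L2d^2,\qquad|\Delta(x,y)-\Delta(x',y)|\le L\,d(x,x')\big(d(y,x')+\tfrac12d(x,x')\big). \tag{7}
$$

So $\mathcal L$ is continuous and coercive, and it has a global minimizer.

**Alternating optimization.** Let $\mu_n^y$ be the Gibbs law for $U_{ij}=\Delta(x^n_i,y_j)/\beta$, and define

$$
\mathcal J^y_j=\sum_nw_n\,\mathbb E_{\mu^y_n}\sum_{i=v_j}^{u_j}\Delta(x^n_i,\cdot),\qquad(\mathcal Ty)_j=\operatorname{argmin}\mathcal J^y_j .
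$$

The map $\mathcal T$ is one iteration of Algorithm 3 of JCG. Each $\mathcal J^y_j$ has total weight at least one, and Jensen's inequality gives

$$
\mathcal L(y')-\mathcal L(y)\le\sum_j\big(\mathcal J^y_j(y'_j)-\mathcal J^y_j(y_j)\big). \tag{8}
$$

Write $\mathsf D(y,y')^2=\sum_jd(y_j,y'_j)^2$. By (8) and (V), $\mathcal L(\mathcal Ty)\le\mathcal L(y)-\mathsf D(y,\mathcal Ty)^2$. Thus every global minimizer is a fixed point of $\mathcal T$.

**Theorem 5.** *Assume (V) and (Q). There is $C_0=C_0(L,\kappa)$ with the following property. If $\beta\ge2C_0\beta_\star$, then $\mathcal T$ has a unique fixed point $y^\star$, which is the unique global minimizer of $\mathcal L$. For every $y\in\mathcal X^T$ and $k\ge1$,*

$$
\mathsf D(\mathcal T^ky,y^\star)^2\le4Tr\,\Big(\frac{C_0\beta_\star}\beta\Big)^{k-1}. \tag{9}
$$

*Proof.* If $r=0$, all input frames coincide and the claim is immediate. Otherwise divide $\Delta$ and $\beta$ by $r$, and $d$ by $\sqrt r$, so that $r=1$.

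Let $\mathcal B$ be the set of frames within distance one of every input frame. It contains the input frames and has diameter at most two. It also contains every weighted barycenter $\bar y$ of input frames, because $W\,d(x,\bar y)^2\le\mathcal J(x)\le W$ for each input frame $x$. So $\mathcal T$ takes values in $\mathcal B^T$. By (7), $\Delta$ is bounded by $C$ on $\mathcal B\times\mathcal B$ and is $C$-Lipschitz there in each argument.

Let $\delta_k=\max_n\max_{|i-i'|\le k}d(x^n_i,x^n_{i'})\le\sqrt{r_k}$. Then

$$
\delta_{k'}\le(1+k'/k)\,\delta_k,\qquad1+T\delta_1+T\delta_\tau^2\le\beta_\star . \tag{10}
$$

Fix a global minimizer $y^\star$, and put $\mu_n^\star=\mu_n^{y^\star}$. Each matrix $U_{ij}=\Delta(x^n_i,y^\star_j)/\beta$ satisfies (U1) with $\eta=C\beta_\star/\beta$. This is at most $\eta_0$ when $C_0$ is large.

*Step 1: the barycenter is as regular as the data.* Fix $j<j'$, and let $k=j'-j$ and $D=d(y^\star_j,y^\star_{j'})$. Put $f_n(i)=\Delta(x^n_i,y^\star_{j'})-\Delta(x^n_i,y^\star_j)$. Then

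$$
|f_n|\le CD,\qquad|f_n(i)-f_n(i')|\le LD\,\delta_{|i-i'|}.
$$

Adding (V) at times $j$ and $j'$ gives

$$
2D^2\le\sum_nw_n\,\mathbb E_{\mu_n^\star}\Big[\sum_{i=v_j}^{u_j}f_n(i)-\sum_{i=v_{j'}}^{u_{j'}}f_n(i)\Big].
$$

By (10), the bracket differs from $(\ell_j-\ell_{j'})f_n(v_j)$ by at most $LD\,\delta_k(\ell_j+\ell_{j'})(1+\ell_{jj'}/k)$. The two parts of Lemma 1 therefore give $2D^2\le CD\,(D/\beta+k/T+\delta_k)$. Since $\beta\ge2C_0$, the first term can be absorbed, and

$$
d(y^\star_j,y^\star_{j+k})\le C(\delta_k+k/T). \tag{11}
$$

*Step 2: condition (U2).* The case $k=1$ of (11) gives $|U_{i,j+1}-U_{ij}|\le C\beta_\star/(\beta T)$. For $|j-j'|\le\tau$, (Q), (10) and (11) bound the mixed difference of $U$ by

$$
\frac C\beta\,\delta_\tau\Big(\delta_\tau+\frac\tau T\Big)\Big(1+\frac{|i-i'|}{\sqrt T}\Big)\le\frac{C\beta_\star}{\beta T}\Big(1+\frac{|i-i'|}{\sqrt T}\Big).
$$

So (U2) also holds with $\eta=C\beta_\star/\beta$, and Proposition 4 applies to every $\mu^\star_n$.

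*Step 3: contraction.* Let $y\in\mathcal B^T$ be arbitrary, with no regularity in time, and let $y^+=\mathcal Ty$. Let $Y_n$ be the random variable

$$
\frac1\beta\sum_{(i,j)\in A}\big(\Delta(x^n_i,y^\star_j)-\Delta(x^n_i,y_j)\big)
$$

minus its mean under $\mu^\star_n$. Define $Y_n^+$ in the same way from $y^+$. Adding (V) for $\mathcal J^y_j$ and $\mathcal J^{y^\star}_j$, and summing over $j$, gives

$$
2\mathsf D(y^+,y^\star)^2\le\beta\sum_nw_n\,\mathbb E_{\mu_n^y}Y_n^+ .
$$

We have $\mu^y_n\propto e^{Y_n}\mu^\star_n$ and $\mathbb E_{\mu^\star_n}e^{Y_n}\ge1$. By Jensen's inequality,

$$
\mathbb E_{\mu_n^y}Y_n^+\le\log\mathbb E_{\mu_n^y}e^{Y_n^+}\le\log\mathbb E_{\mu_n^\star}e^{Y_n+Y_n^+}.
$$

By (Q) and (10), Proposition 4 applies to $Y_n+Y_n^+$ with $\varrho=\delta_\tau$ and

$$
h_j=\frac C\beta\big(d(y_j,y^\star_j)+d(y^+_j,y^\star_j)\big)\le\eta_0 .
$$

For $C_0$ large enough we conclude that

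$$
2\mathsf D(y^+,y^\star)^2\le\frac{C_0\beta_\star}\beta\big(\mathsf D(y,y^\star)^2+\mathsf D(y^+,y^\star)^2\big).
$$

Hence $\mathsf D(\mathcal Ty,y^\star)^2\le(C_0\beta_\star/\beta)\,\mathsf D(y,y^\star)^2$ on $\mathcal B^T$. All fixed points lie in $\mathcal B^T$, so $y^\star$ is the only one. From any start, the first iterate lies in $\mathcal B^T$, at squared distance at most $4T$ from $y^\star$. This proves (9). ∎

## 4. Spatio-temporal barycenters

### 4.1 The geometry of $\widetilde{\mathrm{UOT}}$

Fix $\varepsilon,\gamma>0$ and a symmetric ground cost $\mathbf C$ such that the entrywise exponential $\mathbf K=e^{-\mathbf C/\varepsilon}$ is positive definite. JCG assume positive semi-definiteness for every $\varepsilon$. When $\mathbf C$ vanishes exactly on the diagonal, their assumption implies ours, since $\mathbf K$ is then a Gaussian kernel matrix on distinct points (Schoenberg, 1938). With $\mathrm{KL}$ the generalized Kullback–Leibler divergence, define

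$$
\mathrm{UOT}(x,y)=\min_{\mathbf P\ge0}\ \varepsilon\,\mathrm{KL}(\mathbf P|\mathbf K)+\gamma\,\mathrm{KL}(\mathbf P\mathbf 1|x)+\gamma\,\mathrm{KL}(\mathbf P^\top\mathbf 1|y),
$$

$$
\Delta(x,y)=\widetilde{\mathrm{UOT}}(x,y)=\mathrm{UOT}(x,y)-\tfrac12\mathrm{UOT}(x,x)-\tfrac12\mathrm{UOT}(y,y).
$$

Put $s=\varepsilon/\gamma$, $\omega=1/(1+s)$ and $\Lambda=\varepsilon+2\gamma$. The dual formula (Chizat et al., 2018; JCG, Section 4.1) reads

$$
\mathrm{UOT}(x,y)=\gamma\|x\|_1+\gamma\|y\|_1+\varepsilon\sum_{i,j}\mathbf K_{ij}-\Lambda M(x,y),
$$

$$
\Lambda M(x,y)=\inf_{\mathbf a,\mathbf b>0}\ \gamma\langle x,\mathbf a^{-s}\rangle+\gamma\langle y,\mathbf b^{-s}\rangle+\varepsilon\langle\mathbf a,\mathbf K\mathbf b\rangle .
$$

**A change of variables.** Set $q=x^\omega$ and $q'=y^\omega$, and replace $(\mathbf a,\mathbf b)$ by $(q\mathbf a,q'\mathbf b)$. Scalings at coordinates of zero mass can be sent to zero, so the infimum is unchanged:

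$$
\Lambda M(x,y)=\inf_{\mathbf a,\mathbf b>0}\ \gamma\langle q,\mathbf a^{-s}\rangle+\gamma\langle q',\mathbf b^{-s}\rangle+\varepsilon\langle q\mathbf a,\mathbf K(q'\mathbf b)\rangle . \tag{12}
$$

This identifies $\Delta(x,y)$ with the divergence of Séjourné et al. (2019) evaluated at $(x^\omega,y^\omega)$. It also shows that $M$ is concave in $q'$, and that $M=0$ if $q$ or $q'$ is zero.

For nonzero $q,q'$, consider the equations

$$
\mathbf a=(\mathbf K(q'\mathbf b))^{-\omega},\qquad \mathbf b=(\mathbf K(q\mathbf a))^{-\omega}.
$$

In logarithmic variables, their right sides form an $\omega$-contraction for the sup norm. So there is a unique solution. By the implicit function theorem it is smooth in $(q,q')$, including at nonzero boundary points of the orthant. It is a critical point of the objective in (12), which is convex in $(\log\mathbf a,\log\mathbf b)$, so it attains the infimum. Consequently

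$$
M=\langle q\mathbf a,\mathbf K(q'\mathbf b)\rangle=\langle q',\mathbf b^{-s}\rangle,\qquad\Lambda\nabla_{q'}M=(\gamma+\varepsilon)\,\mathbf b^{-s}. \tag{13}
$$

By Euler's identity, $M$ is homogeneous of degree $1/(1+\omega)$ in each of $q,q'$. The joint homogeneity appears in Lacombe (2022).

When $x=y$, uniqueness gives $\mathbf a=\mathbf b$. Let $\mathbf c(x)=q\mathbf a$, with $\mathbf c(0)=0$. This is the symmetric scaling of JCG, characterized by $q=\mathbf c\,(\mathbf K\mathbf c)^\omega$. The map $\mathbf c\mapsto q$ is a homeomorphism of $\mathbb R^p_+$, smooth away from zero and homogeneous of degree $1+\omega$. Thus $M$ is homogeneous of degree one in each of $\mathbf c(x),\mathbf c(y)$. Writing $\|\mathbf c\|^2=\langle\mathbf c,\mathbf K\mathbf c\rangle$, we have $M(x,x)=\|\mathbf c(x)\|^2$ and

$$
\Delta(x,y)=\Lambda\big(\tfrac12\|\mathbf c(x)\|^2+\tfrac12\|\mathbf c(y)\|^2-M(x,y)\big). \tag{14}
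$$

**Proposition 6.** *The cost $\Delta(x,y)$ is nonnegative and convex in $y^\omega$. It satisfies (V) and (Q) on $\mathbb R^p_+$ for the metric $d(x,y)=\sqrt{\varepsilon/2}\,\|\mathbf c(x)-\mathbf c(y)\|$, with $L$ depending only on $\mathbf K$ and $\varepsilon/\gamma$.*

*Proof.* The convexity argument is that of Séjourné et al. (2019), written in these coordinates. Let $F(q)=\frac\Lambda2\|\mathbf c\|^2$. By (13), $\nabla F(q)=(\gamma+\varepsilon)(\mathbf K\mathbf c)^{1-\omega}$. This also holds at zero, because $F$ is homogeneous of degree greater than one. The inequality $(\mathbf K\mathbf c')^\omega(\mathbf K\mathbf c)^{1-\omega}\le\omega\mathbf K\mathbf c'+(1-\omega)\mathbf K\mathbf c$ gives

$$
F(q')-F(q)-\langle\nabla F(q),q'-q\rangle\ge\tfrac\Lambda2\|\mathbf c'\|^2+\tfrac\varepsilon2\|\mathbf c\|^2-\gamma\|\mathbf c'\|^2-\varepsilon\langle\mathbf c',\mathbf K\mathbf c\rangle=\tfrac\varepsilon2\|\mathbf c'-\mathbf c\|^2 . \tag{15}
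$$

So $F$ is convex, and so is $\Delta(x,\cdot)$ in the variable $q'$. The latter has value and gradient zero at $q'=q$. Hence (15) gives $\Delta\ge d^2$, and weighted sums of costs attain their minimum.

Such a sum has the form $WF+H$ with $H$ convex. At a minimizer $\bar q$, comparison along the segment towards $q'$ gives $H(q')-H(\bar q)\ge-W\langle\nabla F(\bar q),q'-\bar q\rangle$. Together with (15), this proves (V).

For (Q), the first two terms of (14) cancel. View $M$ as a smooth function of $(\mathbf c,\mathbf c')\in(\mathbb R^p_+\setminus\{0\})^2$. Its mixed second derivative is homogeneous of degree zero in each variable, so it is bounded by compactness. Integrating over a product of two segments proves (Q) for nonzero frames. Homogeneity makes $M$ continuous when a frame tends to zero, which covers the remaining case. ∎

Nonnegativity of (14) and separate homogeneity also give

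$$
M(x,y)\le\|\mathbf c(x)\|\,\|\mathbf c(y)\|, \tag{16}
$$

with equality when $\mathbf c(x)$ and $\mathbf c(y)$ are proportional.

### 4.2 Stationary points are global minima

The loss need not be differentiable where a coordinate of $y$ vanishes. We call $y$ *stationary* if, for every series $y'$,

$$
\liminf_{t\downarrow0}\frac1t\Big[\mathcal L\big(((1-t)y^\omega+t\,y'^{\,\omega})^{1/\omega}\big)-\mathcal L(y)\Big]\ge0 .
$$

Every local minimizer is stationary, and so is every positive $y$ with $\nabla\mathcal L(y)=0$.

**Theorem 7.** *Let $\Delta=\widetilde{\mathrm{UOT}}$. There is $C_0$, depending only on $\mathbf K$, $\varepsilon/\gamma$ and $\kappa$, such that the following holds for all input series with frames in $\mathbb R^p_+$. If $\beta\ge2C_0\beta_\star$, the loss (1) has exactly one stationary point. It is the global minimizer, and the alternating algorithm converges to it from every initialization at the rate (9).*

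*Proof.* Let $y$ be stationary. By (8), each $\mathcal J^y_j$ has nonnegative directional derivatives at $y_j$ in the variable $y_j^\omega$. It is convex in that variable, so $y_j$ minimizes it. Thus $\mathcal Ty=y$. Theorem 5 applies by Proposition 6, and the global minimizer is itself stationary. ∎

When $T=T_n=1$, there is one alignment and $\mathcal L$ does not depend on $\beta$. The condition on $\beta$ then imposes nothing. Theorem 7 gives the theorem of JCG, together with uniqueness and the case of boundary points.

**An explicit constant.** The constant $L$ comes from compactness. For $\beta$ of order $T$, a direct argument gives a condition that is explicit and free of this constant. It needs no restriction on the lengths.

**Proposition 8.** *Let $R=\max_{n,i}\|\mathbf c(x^n_i)\|^2$ be the largest mass of a self-transport plan of an input frame. If*

$$
\beta\ge\big(T+\max_nT_n\big)\frac{\Lambda R}{\omega(1-\omega)},
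$$

*then every stationary point of $\mathcal L$ is a global minimizer.*

*Proof.* The case $R=0$ is trivial. Let $\bar y$ be a weighted barycenter of input frames. Optimality along the ray through $\mathbf c(\bar y)$ gives $W\|\mathbf c(\bar y)\|^2=\sum_kW_kM(x_k,\bar y)$, so (16) implies $\|\mathbf c(\bar y)\|^2\le R$. Stationary points are fixed by $\mathcal T$, and therefore lie in $\Omega=\{y:\|\mathbf c(y_j)\|^2\le R\text{ for all }j\}$. This set is convex in $y^\omega$. It suffices to prove that $\mathcal L$ is convex on $\Omega$ in that variable.

Consider one frame, and write $\Gamma=\|\mathbf c(y)\|^2$. As functions of $y^\omega$, both $M^{1+\omega}$ and $\Gamma^{(1+\omega)/2}$ are nonnegative and homogeneous of degree one. The first has convex superlevel sets and the second has convex sublevel sets. They are therefore concave and convex, respectively. Along a segment avoiding zero, this means

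$$
-MM''\ge\omega M'^2,\qquad\Gamma\Gamma''\ge\tfrac{1-\omega}2\Gamma'^2 .
$$

On $\Omega$ we have $M,\Gamma\le R$. By (14) and Cauchy–Schwarz,

$$
\Delta''\ge\frac\Lambda R\Big((1-\omega)(\Gamma'/2)^2+\omega M'^2\Big)\ge\frac{\omega(1-\omega)}{\Lambda R}\,\Delta'^2 .
$$

The cost $H_A$ of an alignment is a sum of fewer than $T+T_n$ such terms, so $H_A'^2\le\beta H_A''$. Hence

$$
\mathcal L''=\sum_nw_n\Big(\mathbb E_{\mu^y_n}H_A''-\frac1\beta\operatorname{Var}_{\mu^y_n}H_A'\Big)\ge0 .
$$

Continuity extends the convexity to segments containing zero frames. ∎

## 5. Sharpness of the threshold

We use the following theorem of Liggett (1968). Consider a centered integer-valued random walk of span one and finite positive variance, conditioned to be at zero at its final time. Under diffusive scaling, it converges in law, for the uniform topology, to a positive multiple of the Brownian bridge.

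**Proposition 9.** *There are absolute constants $B,T_1$ with the following property. For every $\mathbf K,\varepsilon,\gamma$, every $T\ge T_1$ and every $\beta>0$, there are two equally weighted series of length $T$ such that*

$$
r\le\frac{4B\beta}T,\qquad r_k\le\frac{B\beta}T\min\Big(4,\frac{k^2}T\Big),\qquad\beta_\star\le10B\beta, \tag{17}
$$

*and for which $\mathcal L$ has a positive zero of its gradient that is not a local minimum. For these series, $\mathcal L$ also has at least two global minimizers.*

*Proof.* *Step 1: the example.* Fix $\mathbf c_0>0$ with $\frac\Lambda2\|\mathbf c_0\|^2=1$. For $t\ge0$, let $x(t)$ be the frame with scaling $t\mathbf c_0$. By (14) and (16), $\Delta(x(t),x(t'))=(t-t')^2$, and $\Delta(x(t),y)\ge(t-t')^2$ whenever $\|\mathbf c(y)\|=t'\|\mathbf c_0\|$. So barycenters of frames on this ray are obtained by averaging their parameters.

Let $a=\sqrt{B\beta/T}$ and $f_i=a\cos(i/\sqrt T)$, with $B$ chosen below. Take the inputs $x^\pm_i=x(2a\pm f_i)$. They satisfy (17).

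At the constant series $y^0_j=x(2a)$, both inputs have the same Gibbs law $\mu$, with potential $\frac BT\cos^2(i/\sqrt T)$. Their deviations cancel in every average, so $\mathcal Ty^0=y^0$. The two sides of (8) have the same gradient at $y'=y=y^0$, and therefore $\nabla\mathcal L(y^0)=0$.

Let $\varphi(t)$ be the loss at $y_j=x\big(2a+t\sin(j/\sqrt T)\big)$. An alignment has fewer than $2T$ cells, so differentiating twice gives

$$
\varphi''(0)\le4T\big(1-B\operatorname{Var}_\mu Z\big),\qquad Z=\frac1T\sum_{(i,j)\in A}\cos\frac i{\sqrt T}\,\sin\frac j{\sqrt T}. \tag{18}
$$

*Step 2: the variance under the uniform law.* Let $\nu$ be uniform on $\mathcal A_{T,T}$. Write $Z=Z_+-Z_-$, where

$$
Z_\pm=\frac1{2T}\sum_{(i,j)\in A}\sin\frac{i\pm j}{\sqrt T}.
$$

Transposition preserves $\nu$ and $Z_+$, and changes the sign of $Z_-$. Hence $\operatorname{Var}_\nu Z\ge\mathbb E_\nu Z_-^2$.

Transposition also shows that $\nu(g_1=0)\ge\frac12$. Given $g_1=0$, the sequence $(u_j-j)_{1\le j\le T}$ is a random walk bridge with steps $m_j-1$. Indeed, take $\phi=\psi=0$ and $z=\sqrt2-1$ in the product representation, which makes these steps centered.

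Let $\chi(t)=\min(1,3t,3-3t)$. The Brownian bridge gives positive probability to every uniform neighborhood of $\chi$. By Liggett's theorem, the event

$$
\Big|\frac{i-j}{\sqrt T}-\chi(j/T)\Big|\le0.04\quad\text{for all }(i,j)\in A
$$

has $\nu$-probability bounded away from zero for large $T$. On this event every sine in $Z_-$ is at least $-0.04$, and at least $T/4$ of them exceed $0.8$. Thus $Z_-\ge0.06$. It follows that $\liminf_T\operatorname{Var}_\nu Z\ge v$ for an absolute constant $v>0$.

*Step 3: conclusion.* Take $B=2/v$. The energy defining $\mu$ lies in $[0,2B]$. Apply Lemma 2(2) to the transposed path, with $\theta_i=T^{-1/2}\cos^2(i/\sqrt T)$. It shows that under $\nu$ this energy differs from a deterministic number by $O(B/\sqrt T)$ in mean. So the total variation distance between $\mu$ and $\nu$ tends to zero. Since $|Z|\le2$, we get $B\operatorname{Var}_\mu Z>1$ for $T\ge T_1$. The law $\mu$ does not involve $\beta$, so $T_1$ is absolute. By (18), $y^0$ is not a local minimum.

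A global minimizer is fixed by $\mathcal T$, so its frames lie on the ray, with parameters in $[a,3a]$. The reflection $t\mapsto4a-t$ exchanges the inputs and preserves the loss. It fixes only the series $y^0$, so it produces a second global minimizer. ∎

**Corollary 10.** *Let $\alpha\in[0,1]$. Let $\beta_c(T,\alpha)$ be the infimum of the temperatures above which, for all $\alpha$-Hölder data of length $T$, every stationary point of (1) is a global minimizer. For $T\ge T_1$,*

$$
\frac1{4B}\,T^{1-\alpha}\le\beta_c(T,\alpha)\le12\,C_0\,T^{1-\alpha}.
$$

*The same bounds hold for the squared Euclidean cost in any dimension, with an absolute constant $C_0$.*

*Proof.* Since $\tau\le2\sqrt T$, $\alpha$-Hölder data satisfy $\beta_\star\le1+T^{1-\alpha}+4T^{1-\alpha}\le6T^{1-\alpha}$. Theorem 7 gives the upper bound.

If $\beta\le T^{1-\alpha}/(4B)$, then (17) and the inequality $\min(4,t)\le4t^\alpha$ show that the data of Proposition 9 are $\alpha$-Hölder. This gives the lower bound.

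For the Euclidean cost, the zeros of the gradient are the fixed points of $\mathcal T$, and Theorem 5 applies with $L=2$. The example of Proposition 9 can be placed on any line. ∎

## 6. Conclusion

Stationarity implies global optimality for spatio-temporal barycenters once $\beta$ exceeds a constant multiple of $\beta_\star$. This condition has the right order on every Hölder class, and it does not grow with the length for Lipschitz data.

The result has two limits. First, $C_0$ is not explicit and, for $\widetilde{\mathrm{UOT}}$, depends on the kernel. The temperature heuristic of JCG may select values below the threshold. Second, the rate (9) counts outer iterations with exact frame barycenters. These subproblems are convex by Proposition 6, but we have not analyzed the scaling iteration that JCG use to solve them.
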